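# Speed-Free Finiteness Criteria and Optimal Constants for Portfolio-Consumption Optimization under Exponential O-U Dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we ask when the volatility matrix alone guarantees finite optimal utility in a market of $n$ exponential Ornstein-Uhlenbeck stocks, whatever the mean-reversion speeds are. Utility is a power $\gamma\in(0,1)$, discounted at a rate that is a convex quadratic function of the log prices. The stocks form sectors, possibly of one stock each, with one speed per sector. We prove that utility is finite for all speeds exactly when $\gamma$ is at most a critical exponent, which depends neither on the horizon nor on the discount rate. In every dimension, this exponent lies between $(1-\theta^2)/(1-\theta^2+K^2\theta^2)$ and $1-\theta^2$. Here $\theta$ is the largest correlation between two portfolios with no sector in common, and $K=\pi/6+\sqrt3/2$. If the ranking of the speeds is prescribed, only correlations across a cut in the ranking count, and $K=\pi/2$. Neither constant can be lowered uniformly over all markets; for the first constant, the extremal markets have two stocks per sector. The critical exponent equals $1-\theta^2$ for two sectors, for three stocks and for one-factor covariance matrices, but not always for four stocks.

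## 1 Introduction

The portfolio-consumption problem of Merton [15] has been extended to many models with mean-reverting prices. A standard one is the exponential Ornstein-Uhlenbeck (O-U) model of Schwartz [16], for which Benth and Karlsen [3] treat a single stock. Zhong and Song [19] consider $n$ stocks, each reverting at its own speed, with correlated noise and a state-dependent discount rate. They reduce the Hamilton-Jacobi-Bellman equation to ordinary differential equations led by a matrix Riccati equation. Their verification conditions involve the speeds, the horizon and the solution of that equation.

When the utility exponent $\gamma$ is positive, optimal utility can be infinite at a finite horizon, as shown by Kim and Omberg [11] and Korn and Kraft [12]. This does not happen for one exponential O-U stock with a constant discount rate. It can happen for two correlated stocks with different speeds. In particular, the boundedness of the Riccati solution asserted in [19, Lemma 3.3] needs a further hypothesis (see Section 6.2).

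Explicit thresholds are known when there is one mean-reverting signal. Angoshtari [1] finds the critical risk aversion for a cointegrated pair. The closest work to ours is by Boguslavskaya, Boguslavsky and Muravey [4, Section 6.1], who study arithmetic O-U prices. They solve the cases of uncorrelated assets, of a common speed, and of one mean-reverting asset hedged with Brownian assets. In the last case, their solution changes from hyperbolic to trigonometric at $\gamma=1-\theta^2$, where $\theta$ is the multiple correlation of that asset with the others. For negative exponents, solvability at all horizons is proved in [14] for many cointegrated stocks and in [13] for one spread with consumption. For given coefficients, global solvability of a Riccati equation can also be tested by a frequency-domain inequality [7, 18].

All these results take the speeds as given. However, quadratic variation reveals the covariance matrix on any time interval, while no finite record determines the speeds. The model of [19] separates the two kinds of parameters, since its mean reversion is diagonal and its volatility is not. This suggests a question that we have not found in the literature: *for which exponents does the volatility matrix alone guarantee finite utility, whatever the speeds are?*

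In this paper, we answer it for discount rates with a positive semidefinite quadratic part. We first give an exact formula for the largest such exponent $\gamma_\bullet$. We then prove that
$$
\frac{1-\theta_\bullet^2}{1-\theta_\bullet^2+K_\bullet^2\theta_\bullet^2}\;\le\;\gamma_\bullet\;\le\;1-\theta_\bullet^2,
\qquad K_{\rm rank}=\frac\pi2,\qquad K_{\rm free}=\frac\pi6+\frac{\sqrt3}2. \tag{1.1}
$$
The subscript indicates whether the speeds are ranked or free, and $\theta_\bullet$ is the portfolio correlation of Definition 2.5. The upper bound extends the threshold in [4]. The main results are the lower bound, which does not involve the number of stocks, and the optimality of its constants. Thus no arrangement of many speeds is worse, by more than a universal factor, than a split into one slow group and one fast group. The constants are approached as $\theta_\bullet\to1$, and for $K_{\rm free}$ we use sectors of two stocks.

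Section 2 sets up the model. Section 3 derives the formula for the critical exponent. Section 4 proves (1.1), and Section 5 proves that its constants are optimal. Section 6 gives exactly solvable cases and examples, and Section 7 concludes.

## 2 Problem formulation

This section recalls the model of [19] and states our question precisely. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm. The symbol $\top$ denotes transposition without conjugation, and $*$ denotes conjugate transposition.

### 2.1 Market and Objective

**Assumption 2.1.** Let $B$ be an $n$-dimensional Brownian motion on a filtered probability space satisfying the usual conditions. A bond earns the constant rate $r$. The stock prices have deterministic positive initial values and satisfy
$$
dP_i(t)=\alpha_i\big(\mu_i-\ln P_i(t)\big)P_i(t)\,dt+P_i(t)\,\sigma_i\,dB_t,
$$
where $\alpha_i>0$ and $\sigma_i$ is the $i$th row of an invertible matrix $\sigma$.

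In [19] the entries of $\sigma$ are also required to be positive. We do not need this, but our extremal markets satisfy it.

Put $A=\operatorname{diag}(\alpha)$, $Q=\sigma\sigma^\top$ and $w_i=\mu_i-|\sigma_i|^2/(2\alpha_i)$. The log prices $S$ and the market price of risk $\vartheta$ are given by
$$
dS=A(w-S)\,dt+\sigma\,dB,\qquad \vartheta=\sigma^{-1}\big(A(\mu-S)-r\mathbf 1\big).
$$
An investor who holds the amounts $\xi(t)\in\mathbb R^n$ in the stocks and consumes at the rate $C(t)\ge0$ has wealth
$$
dX=(rX-C)\,dt+\xi^\top\sigma\,(\vartheta\,dt+dB),\qquad X(0)=X_0>0.
$$

**Assumption 2.2.** The horizon is $T\in(0,\infty)$, and $\gamma\in(0,1)$. The discount rate is $\zeta(S)=\rho_0+S^\top\rho+S^\top\varrho S$, where $\varrho$ is symmetric positive semidefinite.

With $\psi(t)=\exp\{-\frac1{1-\gamma}\int_0^t\zeta(S(u))\,du\}$, the objective is
$$
J(\xi,C)=\frac1\gamma\,\mathbb E\left[\int_0^T\psi(t)^{1-\gamma}C(t)^\gamma\,dt+\psi(T)^{1-\gamma}X(T)^\gamma\right].
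$$
A progressively measurable pair $(\xi,C)$ is admissible if $\mathbb E\int_0^T(C+|\xi|^2)\,dt<\infty$, $X\ge0$ and $J(\xi,C)<\infty$. The value $V\in(0,\infty]$ is the supremum of $J$ over admissible pairs.

### 2.2 Safe Exponents and Portfolio Correlations

**Assumption 2.3.** The stocks are partitioned into $m\ge2$ nonempty sectors, and all stocks in sector $j$ have the same speed $a_j$.

For $m=n$ this places no restriction on the speeds.

**Definition 2.4.** Fix all data except the speeds and $\gamma$. The exponent $\gamma$ is *safe for free speeds* if $V<\infty$ for all $a\in(0,\infty)^m$. It is *safe for ranked speeds* if $V<\infty$ whenever $0<a_1\le\dots\le a_m$.

The investor knows the speeds in each of these problems. It is the guarantee that must be uniform.

**Definition 2.5.** Write $[k]=\{1,\dots,k\}$. For a nonempty proper subset $F\subset[m]$, let
$$
\theta(F)=\max_{x,y}\frac{x^\top Qy}{\sqrt{x^\top Qx\;y^\top Qy}}\in[0,1),\qquad \tau(F)=\frac{\theta(F)}{\sqrt{1-\theta(F)^2}},
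$$
where $x\ne0$ is supported on the sectors in $F$ and $y\neq0$ on the other sectors. Put $\tau(\emptyset)=\tau([m])=0$ and
$$
\theta_{\rm free}=\max_F\theta(F),\qquad \theta_{\rm rank}=\max_{1\le k<m}\theta([k]).
$$
Define $\tau_{\rm free}$ and $\tau_{\rm rank}$ in the same way. The symbol $\bullet$ stands for either subscript.

## 3 Riccati Equation and Critical Exponent

In this section, we reduce finiteness of $V$ to a frequency inequality. We then turn that inequality into a bound on a linear combination of fixed antisymmetric matrices. Assumptions 2.1–2.3 are in force from now on.

### 3.1 Riccati Equation

Let $q=\gamma/(1-\gamma)$, and regard $\vartheta$ as an affine function of $S$. In terms of the remaining time $s$, the linear equation obtained in [19] is
$$
\partial_s\varphi=\tfrac12\operatorname{tr}(QD^2\varphi)+\big(A(w-S)+q\sigma\vartheta\big)^\top D\varphi+\Big(qr+\frac{q|\vartheta|^2-2\zeta}{2(1-\gamma)}\Big)\varphi,\qquad \varphi(0,\cdot)=1. \tag{3.1}
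$$
Substitute $\varphi=\exp\{S^\top g(s)S+S^\top f(s)+f_0(s)\}$ with $g$ symmetric, and set
$$
N=\sigma^{-1}A\sigma,\qquad R=\sigma^\top\varrho\,\sigma,\qquad G=2(1-\gamma)\,\sigma^\top g\,\sigma .
$$
The quadratic terms give
$$
\dot G=\frac1{1-\gamma}(G-N)^\top(G-N)-N^\top N-2R,\qquad G(0)=0. \tag{3.2}
$$
The remaining terms give a linear equation for $f$ and an integral for $f_0$. Hence $\varphi$ exists as long as $G$ does.

The next lemma adapts the classical link between Riccati equations, exponential criteria and frequency inequalities [7, 18]. It uses the budget inequality of [9]. We include a proof because we need the boundary case and the present admissible class.

**Lemma 3.1.** *Consider the condition*
$$
|(\mathrm i\omega+N)z|^2\ge\gamma\,\omega^2|z|^2\qquad\text{for all }\omega\in\mathbb R,\ z\in\mathbb C^n. \tag{3.3}
$$

*(a) If (3.3) holds, then (3.2) has a solution on $[0,\infty)$, and $V<\infty$.*

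*(b) If (3.3) fails and the speeds are multiplied by a sufficiently large common factor, then $V=\infty$ and (3.2) has no solution on $[0,T]$. If $\varrho=0$, the same conclusions hold for the original speeds and all sufficiently large $T$.*

*Proof.* For a $C^1$ path $x:[0,s]\to\mathbb R^n$, define
$$
\Phi^0_s(x)=\int_0^s\big(\gamma|\dot x|^2-|\dot x+Nx|^2\big)\,dt,\qquad \Phi_s(x)=\Phi_s^0(x)-2\int_0^sx^\top Rx\,dt .
$$
Suppose that $G$ exists on $[0,s]$, and let $y=x(0)$. Differentiating $x(t)^\top G(s-t)x(t)$ and completing the square gives
$$
\Phi_s(x)=y^\top G(s)y-(1-\gamma)\int_0^s\Big|\dot x-\frac{(G(s-t)-N)x}{1-\gamma}\Big|^2dt. \tag{3.4}
$$
Thus $y^\top G(s)y$ is the maximum of $\Phi_s$ over paths starting at $y$.

(a) Extend such a path to $\mathbb R$ by $e^ty$ for $t<0$ and by $e^{-(t-s)N}x(s)$ for $t>s$. The extension lies in $H^1(\mathbb R)$, because $N$ has positive eigenvalues. By Plancherel's theorem and (3.3),
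$$
\int_{\mathbb R}\big(\gamma|\dot x|^2-|\dot x+Nx|^2\big)\,dt\le0.
$$
The contribution of $t>s$ is nonnegative, and that of $t<0$ is at least $-\frac12|(I+N)y|^2$. As $R$ is positive semidefinite, this bounds $\Phi_s(x)$ from above. Using the constant path for a lower bound, we obtain
$$
-s\big(|Ny|^2+2y^\top Ry\big)\le y^\top G(s)y\le\tfrac12|(I+N)y|^2 .
$$
So the symmetric matrix $G$ cannot blow up in finite time.

Let $dZ=-Z(r\,dt+\vartheta^\top dB)$ with $Z(0)=1$. For an admissible pair, $ZX+\int_0^\cdot ZC\,dt$ is a nonnegative local martingale. Therefore
$$
\mathbb E\Big[\int_0^TZC\,dt+Z(T)X(T)\Big]\le X_0 .
$$
By Itô's formula and (3.1), $\psi(t)Z(t)^{-q}\varphi(s-t,S(t))$ is a nonnegative local martingale on $[0,s]$. Hence $\mathbb E[\psi(s)Z(s)^{-q}]\le\varphi(s,S(0))$. Since $\psi^{1-\gamma}C^\gamma=(ZC)^\gamma(\psi Z^{-q})^{1-\gamma}$, and likewise for $X(T)$, Hölder's inequality yields
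$$
V\le\frac{X_0^\gamma}{\gamma}\Big(\varphi(T,S(0))+\int_0^T\varphi(s,S(0))\,ds\Big)^{1-\gamma}<\infty .
$$

(b) First suppose that some path has $x(0)=0$ and $\Phi_T(x)>0$. By (3.4), $G$ cannot exist on $[0,T]$. For $\lambda>0$, take $C=0$ and $\sigma^\top\xi=\lambda X\dot x$. Then
$$
\ln X(t)=\ln X_0+rt+\lambda\int_0^t\dot x^\top(\vartheta\,ds+dB)-\frac{\lambda^2}2\int_0^t|\dot x|^2ds .
$$
This process is Gaussian, with bounded mean and variance on $[0,T]$. Since $\varrho$ is positive semidefinite, $\psi(T)$ is bounded by a lognormal variable. So the pair is admissible.

Put $u=\dot x+Nx$, and let $\mathbb P_\lambda$ be the Girsanov measure under which $B-\lambda\int_0^\cdot u\,dt$ is a Brownian motion. Passing from $\mathbb P$ to $\mathbb P_\lambda$ shifts $(B,S,\vartheta)$ in law by $\lambda(\int_0^\cdot u\,dt,\ \sigma x,\ -Nx)$. In particular, it shifts $\vartheta\,dt+dB$ by $\lambda\dot x\,dt$. By Jensen's inequality,
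$$
\ln(\gamma J)\ge\mathbb E_\lambda\Big[\gamma\ln X(T)-\int_0^T\zeta(S)\,dt\Big]-\frac{\lambda^2}2\int_0^T|u|^2dt=\frac{\lambda^2}2\,\Phi_T(x)+O(\lambda).
$$
Letting $\lambda\to\infty$ gives $V=\infty$.

It remains to find such a path. Let (3.3) fail at $(\omega,z)$, so that $\omega\ne0$. The bounded path $x(t)=\operatorname{Re}(e^{\mathrm i\omega t}z)-e^{-t}\operatorname{Re}z$ starts at $0$ and satisfies
$$
\lim_{s\to\infty}s^{-1}\Phi_s^0(x)=\tfrac12\big(\gamma\omega^2|z|^2-|(\mathrm i\omega+N)z|^2\big)>0 .
$$
This proves the assertion for $\varrho=0$. For the speeds $c\alpha$, the matrix $N$ becomes $cN$, and we use the path $t\mapsto x(ct)$. Its functional equals $c\,\Phi^0_{cT}(x)-2\int_0^Tx(ct)^\top Rx(ct)\,dt$. The first term grows like $c^2$ and the second is bounded, so the functional is positive for large $c$. ∎

### 3.2 Critical Exponent

For $\nu\in\mathbb R$, consider the Cayley transform $W_\nu=(\mathrm i\nu-N)(\mathrm i\nu+N)^{-1}$. We measure its asymmetry by
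$$
\ell(a)=\tfrac12\sup_{\nu>0}\|W_\nu-W_\nu^\top\| .
$$

**Lemma 3.2.** *For every real $\nu$,*
$$
\|W_\nu-W_\nu^\top\|=\|W_\nu\|-\|W_\nu\|^{-1}. \tag{3.5}
$$
*Moreover, (3.3) holds if and only if $\gamma\le1/(1+\ell(a)^2)$.*

*Proof.* Since $N$ is real, $\overline{W_\nu}=W_{-\nu}=W_\nu^{-1}$. Such matrices are called coninvolutory, and their singular values are known to occur in reciprocal pairs [8]. Explicitly, if $W_\nu=U_1\Sigma U_2^*$ is a singular value decomposition, then $W_\nu^\top=(W_\nu^{-1})^*=U_1\Sigma^{-1}U_2^*$. Hence $\|\Sigma^{-1}\|=\|\Sigma\|$ and $\|W_\nu-W_\nu^\top\|=\|\Sigma-\Sigma^{-1}\|$, which gives (3.5).

Now put $\delta=\sqrt{1-\gamma}$ and rescale the frequency by $\nu=\delta\omega$. From
$$
|(N\pm\mathrm i\nu)z|^2=|Nz|^2+\nu^2|z|^2\pm2\nu\operatorname{Im}(z^*Nz)
$$
we obtain
$$
2\delta\big(|(\mathrm i\omega+N)z|^2-\gamma\omega^2|z|^2\big)=(1+\delta)|(N+\mathrm i\nu)z|^2-(1-\delta)|(N-\mathrm i\nu)z|^2 .
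$$
So (3.3) says that $\|W_\nu\|^2\le(1+\delta)/(1-\delta)$ for all real $\nu$. It suffices to consider $\nu>0$, because $W_0=-I$ and $W_{-\nu}=\overline{W_\nu}$. The function $t-1/t$ is increasing on $(0,\infty)$. By (3.5), the condition is therefore
$$
\ell(a)\le\frac{\delta}{\sqrt{1-\delta^2}}=\sqrt{\frac{1-\gamma}{\gamma}} . \qquad ∎
$$

Lemma 3.2 lets us separate the speeds from the volatility. Let $E_j$ be the coordinate projection onto sector $j$, and put
$$
\Pi_j=\sigma^{-1}E_j\sigma,\qquad \Omega_j=\Pi_j-\Pi_j^\top,\qquad \Omega_F=\sum_{j\in F}\Omega_j,\qquad d(\phi)=\tfrac12e^{\mathrm i\phi}.
$$
Then $\Omega_{[m]}=0$ and $N=\sum_ja_j\Pi_j$. For $\nu>0$ we have $W_\nu=\sum_je^{\mathrm i\phi_j}\Pi_j$ with $\phi_j=2\arctan(a_j/\nu)\in(0,\pi)$, and so
$$
\tfrac12(W_\nu-W_\nu^\top)=\sum_{j=1}^md(\phi_j)\,\Omega_j . \tag{3.6}
$$
Define
$$
\ell_{\rm free}=\max_{\phi\in[0,\pi]^m}\Big\|\sum_jd(\phi_j)\Omega_j\Big\|,\qquad
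\ell_{\rm rank}=\max_{0\le\phi_1\le\dots\le\phi_m\le\pi}\Big\|\sum_jd(\phi_j)\Omega_j\Big\| .
$$

**Theorem 3.3.** *Under Assumptions 2.1–2.3, an exponent $\gamma\in(0,1)$ is safe for ranked, respectively free, speeds if and only if*
$$
\gamma\le\gamma_\bullet:=\frac1{1+\ell_\bullet^2}.
$$
*The same condition is necessary and sufficient for (3.2) to be solvable on $[0,T]$ for all such speeds. If $\varrho=0$ and the speeds $a$ are given, then $V<\infty$ at every horizon if and only if $\gamma\le1/(1+\ell(a)^2)$.*

*Proof.* By (3.6) and continuity, $\ell_\bullet$ is the supremum of $\ell(a)$ over the corresponding class of speeds. Each class is closed under multiplication by a positive constant. All assertions now follow from Lemmas 3.1 and 3.2. ∎

**Remark 3.4.** Let $\Delta$ be an invertible diagonal matrix and $O$ an orthogonal matrix. Replacing $\sigma$ by $\Delta\sigma O$ replaces $\Omega_j$ by $O^\top\Omega_jO$. So $\gamma_\bullet$ depends only on the sectors and the correlation matrix.

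If that matrix has condition number $\kappa$, normalizing the rows of $\sigma$ gives $\|W_\nu\|\le\|\sigma^{-1}\|\|\sigma\|=\sqrt\kappa$. By (3.5),
$$
\gamma_{\rm free}\ge\frac{4\kappa}{(1+\kappa)^2}. \tag{3.7}
$$

## 4 Correlation Bounds

In this section, we prove (1.1). We begin with two lemmas. The first is a form of the classical relation between oblique projections and angles [17].

**Lemma 4.1.** *For every $F\subset[m]$, $\|\Omega_F\|=\tau(F)$. Consequently, $\|\sum_j\lambda_j\Omega_j\|\le\tau_{\rm free}$ for all $\lambda\in[0,1]^m$.*

*Proof.* Let $F$ be nonempty and proper. The matrix $\sum_{j\in F}\Pi_j^\top$ is a projection. Its range consists of the vectors $\sigma^\top x$ with $x$ supported on $F$, and its kernel consists of the vectors $\sigma^\top y$ with $y$ supported off $F$. Thus $\theta(F)$ is the cosine of the smallest angle between its range and its kernel.

In an orthonormal basis adapted to the range, the projection has the form $\begin{pmatrix}I&H\\0&0\end{pmatrix}$. Then $\|\Omega_F\|=\|H\|$. The kernel consists of the vectors $(-Hv,v)$, so $\theta(F)=\|H\|/\sqrt{1+\|H\|^2}$. This proves the first claim. The second holds because a convex function on a cube attains its maximum at a vertex. ∎

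The second lemma writes every point of the half circle in terms of one arc and three segments. It is motivated by the fact that centrally symmetric planar convex bodies are limits of sums of segments [5].

**Lemma 4.2.** *There are functions $\lambda_1,\lambda_2,\lambda_3:[0,\pi]\to[0,1]$ such that*
$$
d(\phi)=d(\tfrac\pi3)+\int_{\pi/3}^{2\pi/3}\mathbf 1_{\{t<\phi\}}\,d'(t)\,dt+\frac{\lambda_1(\phi)e^{-\mathrm i\pi/6}-\mathrm i\lambda_2(\phi)+\lambda_3(\phi)e^{-5\mathrm i\pi/6}}{2\sqrt3}. \tag{4.1}
$$

*Proof.* Let $\hat\phi$ be the point of $[\pi/3,2\pi/3]$ nearest to $\phi$. The first two terms on the right add up to $d(\hat\phi)$. Take
$$
\lambda_1=(2\cos\phi-1)_+,\qquad\lambda_2=2-2\cos(\phi-\hat\phi),\qquad\lambda_3=(-2\cos\phi-1)_+ .
$$
These functions have values in $[0,1]$ and vanish on $[\pi/3,2\pi/3]$.

For $\phi\le\pi/3$ we have $\lambda_3=0$ and $\lambda_2=2-\cos\phi-\sqrt3\sin\phi$. The real and imaginary parts of the right side of (4.1) are then
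$$
\frac14+\frac{\lambda_1}4=\frac{\cos\phi}2,\qquad \frac{\sqrt3}4-\frac{\lambda_1/2+\lambda_2}{2\sqrt3}=\frac{\sin\phi}2 .
$$
The case $\phi\ge2\pi/3$ follows by reflection in the imaginary axis. ∎

**Theorem 4.3.** *Under Assumptions 2.1–2.3,*
$$
\tau_{\rm rank}\le\ell_{\rm rank}\le(m-1)\sin\Big(\frac\pi{2(m-1)}\Big)\,\tau_{\rm rank}\le\frac\pi2\,\tau_{\rm rank}, \tag{4.2}
$$
$$
\tau_{\rm free}\le\ell_{\rm free}\le\Big(\frac\pi6+\frac{\sqrt3}2\Big)\,\tau_{\rm free}. \tag{4.3}
$$
*Consequently, the critical exponents satisfy (1.1).*

*Proof.* Take $\phi_j=0$ for $j\in F$ and $\phi_j=\pi$ otherwise. Since $\Omega_{[m]}=0$, we get $\sum_jd(\phi_j)\Omega_j=\Omega_F$. This choice is nondecreasing when $F=[k]$. Lemma 4.1 now gives both lower bounds.

For the upper bound in (4.2), we sum by parts, as in the usual estimate for Schauder multipliers [2, 6]. For nondecreasing $\phi$,
$$
\sum_{j=1}^md(\phi_j)\Omega_j=\sum_{k=1}^{m-1}x_k\,\Omega_{[k]}, \tag{4.4}
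$$
where
$$
x_k=d(\phi_k)-d(\phi_{k+1})=e^{\mathrm i\chi_k}\sin\frac{\phi_{k+1}-\phi_k}2,\qquad \chi_k=\frac{\phi_k+\phi_{k+1}-\pi}2. \tag{4.5}
$$
The half-differences $(\phi_{k+1}-\phi_k)/2$ are nonnegative, and their sum is at most $\pi/2$. Concavity of the sine gives $\sum_k|x_k|\le(m-1)\sin\frac\pi{2(m-1)}$, which proves (4.2).

For the upper bound in (4.3), insert (4.1) into $\sum_jd(\phi_j)\Omega_j$. The constant term drops out because $\Omega_{[m]}=0$. By Lemma 4.1, each of the matrices $\sum_j\mathbf 1_{\{t<\phi_j\}}\Omega_j$ and $\sum_j\lambda_k(\phi_j)\Omega_j$ has norm at most $\tau_{\rm free}$. As $|d'|=1/2$,
$$
\ell_{\rm free}\le\Big(\frac12\cdot\frac\pi3+\frac3{2\sqrt3}\Big)\tau_{\rm free}.
$$
Finally, (1.1) follows from Theorem 3.3 and $\tau_\bullet^2=\theta_\bullet^2/(1-\theta_\bullet^2)$. ∎

**Remark 4.4.** By (1.1), every $\gamma\in(0,1)$ is safe if and only if different sectors are uncorrelated. This never happens when all entries of $\sigma$ are positive.

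## 5 Optimality of the Constants

In this section, we construct markets that approach equality in the upper bounds of Theorem 4.3. The first lemma realizes a prescribed family of matrices with sum zero as a limit of markets.

**Lemma 5.1.** *Let $p\in\{1,2\}$. Let $M_1,\dots,M_m$ be real $2\times p$ matrices with sum zero whose columns together span $\mathbb R^2$. Let $\Gamma$ be an invertible $p\times p$ matrix whose rows have positive inner products. Then, for all large $L$, there are invertible $mp\times mp$ matrices $\sigma_L$ with positive entries and the following property. For every complex diagonal matrix $D$ with $p\times p$ blocks $D_1,\dots,D_m$,*
$$
\lim_{L\to\infty}L^{-2}\big\|\sigma_L^{-1}D\sigma_L-(\sigma_L^{-1}D\sigma_L)^\top\big\|=\Big\|\sum_jM_j\Gamma^{-1}D_j\Gamma\Big\|. \tag{5.1}
$$
*In particular, if the blocks are the sectors, then $L^{-2}\|\sum_jz_j\Omega_j\|\to\|\sum_jz_jM_j\|$ for all $z\in\mathbb C^m$.*

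*Proof.* Let $U$ consist of $m$ copies of $\Gamma$ stacked vertically, and let $Y^\top=(M_1\Gamma^{-1},\dots,M_m\Gamma^{-1})$. Both $U$ and $Y$ have full column rank, and $Y^\top U=\sum_jM_j=0$. Let the columns of $U'$ be a basis of the orthogonal complement of the columns of $U$ and $Y$. This last block may be empty. The matrix
$$
\Xi=\big(U,\ Y(Y^\top Y)^{-1},\ U'\big)
$$
is invertible, and the second block row of its inverse is $Y^\top$.

Put $\tilde\sigma_L=\Xi\operatorname{diag}(L^2I_p,\,I_2,\,LI)$. The $(2,1)$ block of $\tilde\sigma_L^{-1}D\tilde\sigma_L$ is $L^2\,Y^\top DU$, and all other blocks are $O(L)$. Since $Y^\top DU=\sum_jM_j\Gamma^{-1}D_j\Gamma$, the limit (5.1) holds for $\tilde\sigma_L$.

The rows of $L^{-2}\tilde\sigma_L$ converge to rows of $\Gamma$ padded with zeros. There is either one such limit vector, or two at an acute angle. Hence an orthogonal matrix $O$ moves the limit vectors into the open positive orthant. For large $L$, the matrix $\sigma_L=\tilde\sigma_LO$ has positive entries, and it gives the same norms in (5.1). ∎

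We shall choose the $M_j$ from the edges of a polygon. The next lemma records an elementary fact about such edges.

**Lemma 5.2.** *Let $v_1,\dots,v_{m-1}$ lie in this order on an arc of length $\pi/3$ of the unit circle. Put $v_0=v_m=0$ and $c_j=v_j-v_{j-1}$. Then $\max_F|\sum_{j\in F}c_j|=1$.*

*Proof.* The $c_j$ are the successive edges of a convex polygon of diameter $1$. For a unit vector $u$, we have $\sum_{j\in F}\langle c_j,u\rangle\le\sum_j\langle c_j,u\rangle_+$. The right side is the width of the polygon in the direction $u$, so it is at most $1$. The set $F=\{1\}$ attains this value. ∎

**Theorem 5.3.** *The following statements hold among markets whose volatility matrices have positive entries.*

*(a) For each $m\ge2$, the supremum of $\ell_{\rm rank}/\tau_{\rm rank}$ over markets with $m$ sectors of two stocks is $(m-1)\sin\frac\pi{2(m-1)}$.*

*(b) The supremum of $\ell_{\rm rank}/\tau_{\rm rank}$ over markets of all sizes with one stock per sector is $\pi/2$.*

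*(c) The supremum of $\ell_{\rm free}/\tau_{\rm free}$ over markets of all sizes with two stocks per sector is $\pi/6+\sqrt3/2$.*

*Hence (1.1) fails for some market if either constant $K_\bullet$ is decreased.*

*Proof.* Theorem 4.3 gives the upper bounds. For the lower bounds, let $v_1,\dots,v_{m-1}$ be complex numbers of modulus one, and put $v_0=v_m=0$ and $c_j=v_j-v_{j-1}$. For $c\in\mathbb C$, write
$$
M(c)=\begin{pmatrix}\operatorname{Re}c&-\operatorname{Im}c\\ \operatorname{Im}c&\operatorname{Re}c\end{pmatrix}.
$$
These matrices have a common orthonormal eigenbasis in $\mathbb C^2$, with eigenvalues $c$ and $\bar c$. Therefore
$$
\Big\|\sum_jz_jM(c_j)\Big\|=\max\Big\{\Big|\sum_jz_jc_j\Big|,\ \Big|\sum_jz_j\bar c_j\Big|\Big\}.
$$
Apply Lemma 5.1 with $p=2$ and $M_j=M(c_j)$. By Lemma 4.1 and summation by parts, for every nondecreasing $\phi\in[0,\pi]^m$,
$$
L^{-2}\tau(F)\to\Big|\sum_{j\in F}c_j\Big|,\qquad \liminf_{L\to\infty}L^{-2}\ell_{\rm rank}\ge\Big|\sum_{k=1}^{m-1}x_kv_k\Big|, \tag{5.2}
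$$
where $x_k$ is given by (4.5).

(a) Take $\phi_k=(k-1)\pi/(m-1)$ and $v_k=e^{-\mathrm i\chi_k}$. Then $L^{-2}\tau([k])\to|v_k|=1$, while $\sum_kx_kv_k=(m-1)\sin\frac\pi{2(m-1)}$.

(b) Use the markets of (a), but regard each of the $2m$ stocks as its own sector. This cannot decrease $\ell_{\rm rank}$. It adds one cut inside each pair. By (5.1), the limit of $L^{-2}\tau$ for the cut inside pair $k$ is
$$
\big\|M(v_{k-1})+M(c_k)\,\Gamma^{-1}\operatorname{diag}(1,0)\,\Gamma\big\| .
$$
Let $\Gamma\to I$ through matrices allowed in Lemma 5.1. For $k=1$ and $k=m$, this norm tends to $1$. For the other $k$, its limit is at most $1+|c_k|\le1+\pi/(m-1)$. The supremum in (b) is therefore at least
$$
\frac{(m-1)\sin\frac\pi{2(m-1)}}{1+\pi/(m-1)},
$$
which tends to $\pi/2$ as $m\to\infty$.

(c) Let $m\ge4$. Take $\phi_1=0$ and $\phi_m=\pi$, and let $\phi_2,\dots,\phi_{m-1}$ be equally spaced from $\pi/3$ to $2\pi/3$. Then $\chi_1=-\pi/3$ and $\chi_{m-1}=\pi/3$, and the other $\chi_k$ increase within $(-\pi/6,\pi/6)$. Choose
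$$
v_1=e^{\mathrm i\pi/6},\qquad v_k=e^{-\mathrm i\chi_k}\quad(2\le k\le m-2),\qquad v_{m-1}=e^{-\mathrm i\pi/6}.
$$
By Lemma 5.2 and (5.2), $L^{-2}\tau_{\rm free}\to1$. On the other hand,
$$
\sum_kx_kv_k=\frac{e^{-\mathrm i\pi/6}+e^{\mathrm i\pi/6}}2+(m-3)\sin\frac\pi{6(m-3)}\ \longrightarrow\ \frac{\sqrt3}2+\frac\pi6\qquad(m\to\infty).
$$
Since $\ell_{\rm free}\ge\ell_{\rm rank}$, the claim follows from (5.2). ∎

## 6 Exact Thresholds and Examples

In this section, we identify markets in which the upper bound in (1.1) is the exact threshold. We then evaluate several examples in closed form.

### 6.1 Exact Thresholds

We call $Q$ a *one-factor* covariance matrix if $Q=\Delta^2+\beta\beta^\top$, with $\Delta$ positive diagonal and $\beta\in\mathbb R^n$. In that case, let $h_j$ be the sum of $\beta_i^2/\Delta_{ii}^2$ over sector $j$. Put $h_F=\sum_{j\in F}h_j$ and $h=h_{[m]}$.

**Theorem 6.1.** *Under Assumptions 2.1–2.3, $\gamma_\bullet=1-\theta_\bullet^2$ holds for both ranked and free speeds in each of the following cases.*

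*(a) There are two sectors. In this case $\ell(a)=\tau([1])\,|a_1-a_2|/(a_1+a_2)$.*

*(b) There are three stocks.*

*(c) The covariance matrix is one-factor. In this case*
$$
\tau(F)^2=\frac{h_F(h-h_F)}{1+h},\qquad \gamma_{\rm free}=\min_F\frac{1+h}{(1+h_F)(1+h-h_F)}. \tag{6.1}
$$

*In contrast, there is a market of four stocks, each its own sector, in which $\gamma_\bullet<1-\theta_\bullet^2$ for both ranked and free speeds.*

*Proof.* In (a)–(c), it suffices by Theorem 4.3 to show that $\ell_\bullet\le\tau_\bullet$.

(a) Here $\Omega_2=-\Omega_1$, and in (3.6)
$$
|d(\phi_1)-d(\phi_2)|=\frac{\nu\,|a_1-a_2|}{\sqrt{(\nu^2+a_1^2)(\nu^2+a_2^2)}} .
$$
The maximum is attained at $\nu^2=a_1a_2$ and equals $|a_1-a_2|/(a_1+a_2)<1$.

(b) By (a), we may assume that $m=3$. The free quantities are the maxima of the ranked ones over all orderings of the sectors, so we treat ranked speeds only. A complex antisymmetric $3\times3$ matrix acts as the cross product with a vector $v\in\mathbb C^3$. By Lagrange's identity, its norm is $|v|$.

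Let $v_1,v_2\in\mathbb R^3$ represent $\Omega_{[1]}$ and $\Omega_{[2]}$. In (4.5) we have $0\le\chi_2-\chi_1\le\pi/2$, so $\operatorname{Re}(x_1\bar x_2)\ge0$. The squared norm of (4.4) is therefore
$$
|x_1|^2|v_1|^2+|x_2|^2|v_2|^2+2\operatorname{Re}(x_1\bar x_2)\,v_1^\top v_2\le\tau_{\rm rank}^2|x_1+x_2|^2\le\tau_{\rm rank}^2 .
$$

(c) The case $\beta=0$ is trivial. Otherwise, let $u=\Delta^{-1}\beta/\sqrt h$, $\mathsf P=uu^\top$ and $\mathsf P'=I-\mathsf P$. By Remark 3.4, we may take $\sigma=\mathsf P'+\sqrt{1+h}\,\mathsf P$. For $D=\sum_jz_jE_j$,
$$
\sum_jz_j\Omega_j=\sigma^{-1}D\sigma-\sigma D\sigma^{-1}=\frac h{\sqrt{1+h}}\big(\mathsf P'D\mathsf P-\mathsf PD\mathsf P'\big).
$$
The matrix in parentheses has norm $|\mathsf P'Du|$. The square of this norm is the variance of $z$ under the weights $h_j/h$. Hence
$$
\Big\|\sum_jz_j\Omega_j\Big\|^2=\frac1{1+h}\sum_{j<k}h_jh_k|z_j-z_k|^2. \tag{6.2}
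$$
Taking $z=\mathbf 1_F$ gives the formula for $\tau(F)$. For $0\le\phi\le\phi'\le\pi$,
$$
|d(\phi)-d(\phi')|^2=\sin^2\frac{\phi'-\phi}2\le\sin\frac{\phi'-\phi}2\,\sin\frac{\phi'+\phi}2=\int_\phi^{\phi'}\frac{\sin t}2\,dt .
$$
Inserting this into (6.2) yields
$$
\Big\|\sum_jd(\phi_j)\Omega_j\Big\|^2\le\int_0^\pi\tau(\{j:\phi_j\le t\})^2\,\frac{\sin t}2\,dt\le\tau_\bullet^2 .
$$
In the ranked case, we have used that the sets $\{j:\phi_j\le t\}$ are initial segments.

For the last assertion, let $v_1,v_2,v_3\in\mathbb R^2$ be the unit vectors at the angles $-\pi/6$, $0$, $\pi/6$, and let $v_0=v_4=0$. Apply Lemma 5.1 with $p=1$, $\Gamma=1$ and $M_j=v_j-v_{j-1}$. Lemma 5.2 gives $L^{-2}\tau_{\rm free}\to1$. For $\phi=(0,\pi/3,2\pi/3,\pi)$,
$$
\sum_kx_kv_k=\Big(\frac12+\frac{\sqrt3}4,\ \frac{\sqrt3}4\,\mathrm i\Big),\qquad\Big|\sum_kx_kv_k\Big|^2=\frac58+\frac{\sqrt3}4>1 .
$$
Thus $\ell_{\rm free}\ge\ell_{\rm rank}>\tau_{\rm free}\ge\tau_{\rm rank}$ for large $L$. ∎

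The bounds for ranked speeds require only $m-1$ canonical correlations. For free speeds, the exact question is hard even when (6.1) applies.

**Corollary 6.2.** *Given a rational one-factor covariance matrix with one stock per sector and a rational $\gamma$, both written in binary, it is coNP-hard to decide whether $\gamma$ is safe for free speeds.*

*Proof.* Given positive integers $h_1,\dots,h_n$ with $n\ge2$ and sum $h$, put $Q=\operatorname{diag}(1/h_i)+\mathbf 1\mathbf 1^\top$ and $\gamma=4/(h+3)$. By (6.1), $\gamma$ is safe if and only if $4h_F(h-h_F)\le h^2-1$ for all $F$. This means that no $F$ has $h_F=h/2$. The partition problem is NP-complete [10]. ∎

### 6.2 Examples

**Two stocks.** The two oil contracts in [19, Section 6.3] have correlation about $0.069$. By Theorem 6.1(a), every $\gamma\le0.995$ gives finite utility there, for all speeds and all horizons.

Now take $\sigma=\begin{pmatrix}0.3&0.2\\0.2&0.3\end{pmatrix}$, $\alpha=(1,3)$ and $\varrho=0$. Then $\theta([1])=12/13$ and $\ell(a)=6/5$, so the threshold for these speeds is $25/61$. At $\gamma=1/2$, the Riccati solution blows up and $V=\infty$ for large $T$. This market satisfies the hypotheses of [19, Lemma 3.3].

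**Many equally correlated stocks.** Let every stock be its own sector, and let all pairwise correlations equal $1/2$. Then $h_j=1$, and (6.1) gives
$$
\gamma_{\rm free}=\frac{n+1}{(1+\lfloor n/2\rfloor)(1+\lceil n/2\rceil)}\sim\frac4n .
$$
So $\gamma=1/2$ is safe if and only if $n\le5$.

The effect does not require widely separated speeds. Give half of the stocks the speed $0.301$ and the other half $0.428$, the two values used in [19], and let $\varrho=0$. Theorem 6.1 gives $\ell(a)^2=(127/729)^2\,n^2/(4n+4)$. Table 1 lists both thresholds.

| $n$ | 2 | 10 | 50 | 134 | 500 |
|---|---|---|---|---|---|
| Free speeds | 0.750 | 0.306 | 0.075 | 0.029 | 0.008 |
| Speeds 0.301 and 0.428 | 0.990 | 0.935 | 0.729 | 0.498 | 0.209 |

*Table 1: Largest exponent with finite utility at all horizons, rounded to three decimals.*

**The value of a ranking.** Let $Q_{ij}=c^{|i-j|}$ with $0<c<1$, and let every stock be its own sector. For $i\le k<j$ we have $Q_{ij}=c\,Q_{ik}Q_{k+1,j}$, so the Cauchy-Schwarz inequality gives $\theta_{\rm rank}=c$. For $c=0.8$, (1.1) yields $0.185\le\gamma_{\rm rank}\le0.36$ for every $n\ge2$.

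The eigenvalues of this Toeplitz matrix lie between $(1-c)/(1+c)$ and its reciprocal. Hence (3.7) gives $\gamma_{\rm free}\ge\big(\frac{1-c^2}{1+c^2}\big)^2$. The correlation between the equally weighted portfolios of even and of odd stocks tends to $2c/(1+c^2)$ as $n\to\infty$. By the upper bound in (1.1), it follows that
$$
\lim_{n\to\infty}\gamma_{\rm free}=\Big(\frac{1-c^2}{1+c^2}\Big)^2,
$$
which is about $0.048$ for $c=0.8$. In a large market with $c$ near $1$, the critical exponent has order $1-c$ for ranked speeds and order $(1-c)^2$ for free speeds.

## 7 Conclusions

We have determined when the volatility matrix of an exponential O-U market guarantees finite power utility for all mean-reversion speeds, assuming a convex quadratic discount rate. The critical exponent depends only on the correlation matrix and the sectors. In every dimension, one portfolio correlation determines it up to a universal factor. The optimal constants are $\pi/2$ for ranked speeds and, when sectors may contain two stocks, $\pi/6+\sqrt3/2$ for free speeds.

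Two questions remain open. Our extremal markets have $\theta_\bullet\to1$, so we have not found the smallest critical exponent for each fixed $\theta_\bullet$. Also, for free speeds with one stock per sector, Theorems 4.3 and 6.1 only place the best constant between $1.028$ and $1.390$.

## References

[1] B. Angoshtari. On the market-neutrality of optimal pairs-trading strategies. arXiv:1608.08268, 2016.

[2] J.-B. Baillon and Ph. Clément. Examples of unbounded imaginary powers of operators. *J. Funct. Anal.* 100 (1991), 419–434.

[3] F. E. Benth and K. H. Karlsen. A note on Merton's portfolio selection problem for the Schwartz mean-reversion model. *Stoch. Anal. Appl.* 23 (2005), 687–704.

[4] E. Boguslavskaya, M. Boguslavsky and D. Muravey. Trading multiple mean reversion. *Int. J. Theor. Appl. Finance* 25 (2022), 2250006. Section numbers refer to arXiv:2009.09816.

[5] E. D. Bolker. A class of convex bodies. *Trans. Amer. Math. Soc.* 145 (1969), 323–345.

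[6] S. Fackler. Regularity properties of sectorial operators: counterexamples and open problems. arXiv:1407.1142, 2014.

[7] K. Glover and J. C. Doyle. State-space formulae for all stabilizing controllers that satisfy an $H_\infty$-norm bound and relations to risk sensitivity. *Systems Control Lett.* 11 (1988), 167–172.

[8] R. A. Horn and C. R. Johnson. *Matrix Analysis*, 2nd ed. Cambridge University Press, 2013.

[9] I. Karatzas, J. P. Lehoczky and S. E. Shreve. Optimal portfolio and consumption decisions for a "small investor" on a finite horizon. *SIAM J. Control Optim.* 25 (1987), 1557–1586.

[10] R. M. Karp. Reducibility among combinatorial problems. In *Complexity of Computer Computations*, Plenum, 1972, 85–103.

[11] T. S. Kim and E. Omberg. Dynamic nonmyopic portfolio behavior. *Rev. Financ. Stud.* 9 (1996), 141–161.

[12] R. Korn and H. Kraft. On the stability of continuous-time portfolio problems with stochastic opportunity set. *Math. Finance* 14 (2004), 403–414.

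[13] A. Kozhevnikov. Optimal control in pairs trading with negative-power utility. arXiv:2611.26568, 2026.

[14] T. N. Li and A. Papanicolaou. Statistical arbitrage for multiple co-integrated stocks. arXiv:1908.02164, 2019.

[15] R. C. Merton. Optimum consumption and portfolio rules in a continuous-time model. *J. Econom. Theory* 3 (1971), 373–413.

[16] E. S. Schwartz. The stochastic behavior of commodity prices: implications for valuation and hedging. *J. Finance* 52 (1997), 923–973.

[17] D. B. Szyld. The many proofs of an identity on the norm of oblique projections. *Numer. Algorithms* 42 (2006), 309–323.

[18] J. C. Willems. Least squares stationary optimal control and the algebraic Riccati equation. *IEEE Trans. Automat. Control* 16 (1971), 621–634.

[19] Z. Zhong and H. Song. Computational methods and verification theorem for portfolio-consumption optimization under exponential O-U dynamics. arXiv:2508.06491, 2025.
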